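# Asymptotically Optimal Linear Reformulations for the gH-Gradient Multiplier Rule in Interval Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gH-gradient of a smooth interval objective is the bounding box of a segment, so the multiplier rule based on it accepts points that are far from optimal. We determine how far this defect can be reduced by rewriting the problem with more variables tied by linear equations. The rewritten objective is fixed before the constraints and any added real linear term. For problems in $n\ge2$ variables, the least number of variables giving relative error $\epsilon$ is $(1+o(1))(n-1)\log_2(1/\epsilon)$ as $\epsilon\to0$, uniformly in $n$. One linear system attains this size for all objectives with continuously differentiable extremum functions, and one strongly convex quadratic objective forces it. If the new variables must be determined by the old ones, the least number is $n\exp((1+o(1))/(\pi\epsilon^2))$ as $\epsilon\to0$ and $n\epsilon^2\to\infty$.

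## 1 Introduction

Interval optimization deals with costs that are known only through lower and upper bounds. Its Karush–Kuhn–Tucker (KKT) conditions appear in the literature in two forms.

In the first form, the gradients of the two extremum functions are combined with nonnegative weights; see, e.g., Wu [14]. In the second, the objective enters through a generalized Hukuhara (gH) derivative; see Chalco-Cano et al. [6] and Stefanini and Arana-Jiménez [10]. Villanueva and de Oliveira [12] proved a multiplier rule with the gH-gradient for problems with inequality, equality and abstract constraints. The gH-gradient also defines the critical points sought by recent algorithms, such as that of Mondal, Ghosh and Kim [8].

The two forms are not equivalent. The first uses the segment joining the two gradients, whereas the gH-gradient is the smallest coordinate box containing that segment. This is an instance of the wrapping effect of interval analysis (Moore [9]). The box depends on the variables in which the problem is written. The reservoir model of [12], for instance, is written twice, with and without the outflows as arguments of the objective, and the two versions are related by linear equations. This raises the question of how much the rule of [12] can be improved by a linear reformulation.

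The goal of this work is to answer that question. A reformulation is called $\epsilon$-sharp if, for every smooth objective, it replaces the box by a set whose distance from the segment is at most $\epsilon$ times the half-length of the segment. For $n\geq2$, the original formulation is $1$-sharp and no better. Put $L=\log_2(1/\epsilon)$. For $n\ge2$ and $0<\epsilon\le1/2$, we prove that the least number $N^*$ of variables in an $\epsilon$-sharp reformulation satisfies

$$(n-1)(L-2\log_2L-3)\le N^*\le(n-1)(L+C_0L^{3/4}),$$

where $C_0$ is an absolute constant. In particular, no linear reformulation is exact.

The optimal construction uses variables that are not determined by the original ones, and this is unavoidable. For one-to-one reformulations, such as that of the reservoir model, the least size is $n\exp((1+o(1))/(\pi\epsilon^2))$ as $\epsilon\to0$ and $n\epsilon^2\to\infty$.

We know of no earlier bounds for this problem. The closest work is that of Ben-Tal and Nemirovski [3], who approximate the Euclidean ball by a projection of a polyhedron with $\Theta(n\log(1/\epsilon))$ inequalities. We borrow their binary tree with decreasing tolerances, and the idea of counting zero patterns. The task here is different, because one linear system must approximate every segment, using boxes that vary continuously with the segment. Their folding device yields the leading constant $2$ (Sect. 4). We obtain the optimal constant $1$ from polynomials with prescribed roots.

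Three other ideas have antecedents. The balancing of binary digits is in the spirit of Knuth [7], and the repeated passage to a vertex in the lower bound is in the spirit of Beck and Fiala [2]. The scale $\sqrt{\ln(N/n)}$ behind the one-to-one case is familiar from Bárány and Füredi [1] and Carl and Pajor [5].

The lower bounds concern linear reformulations in which the new objective is chosen before the constraints and any added real linear term. They measure the cost of working with the gH-gradient, and do not apply to conditions stated directly with the extremum functions.

Section 2 contains the definitions. The bounds are proved in Sect. 3. Examples and consequences are given in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

This section fixes the notation, recalls the results we use, and defines reformulations.

### 2.1 Basic Definitions and Known Results

We write $\mathbb B$ for the closed Euclidean unit ball and $t_+=\max\{t,0\}$. For $\alpha,\beta\in\mathbb R^N$, the notation $\beta\preceq\alpha$ means $|\beta_k|\le|\alpha_k|$ for all $k$. The interval with center $a$ and radius $b$ is denoted by $(a;b)$.

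**Definition 2.1** (Stefanini and Arana-Jiménez [10]) An interval-valued function $F=[\underline f,\overline f]=(f^C;f^R)$ is *gH-differentiable* at $x$ if there are vectors $w^C,w^R$ such that

$$f^C(x+d)-f^C(x)=\langle w^C,d\rangle+o(\|d\|),\qquad |f^R(x+d)-f^R(x)|=|\langle w^R,d\rangle+o(\|d\|)|.$$

Its *gH-gradient* has components $(w_k^C;|w_k^R|)$. We identify it with the box

$$\nabla_{gH}F(x)=w^C+\{\beta:\beta\preceq w^R\}.$$

We call $F$ *smooth* if $F=(c;|\rho|)$ for some $C^1$ functions $c,\rho$. This includes every $F$ with $C^1$ extremum functions. A smooth $F$ is locally Lipschitz and continuously gH-differentiable, with $w^C=\nabla c$ and $w^R=\nabla\rho$. Indeed, $\big||\rho(x+d)|-|\rho(x)|\big|=|\rho(x+d)-\rho(x)|$ for small $d$, whether or not $\rho(x)=0$. We set

$$\Sigma(x)=\nabla c(x)+[-1,1]\nabla\rho(x).$$

For $C^1$ extremum functions, this is the segment joining $\nabla\underline f(x)$ and $\nabla\overline f(x)$.

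**Theorem 2.1** (Whitney [13]) *Let $E\subset\mathbb R^N$ be closed, and let $f:E\to\mathbb R$ and $a:E\to\mathbb R^N$ be continuous. Suppose that $f(z')-f(z)-\langle a(z),z'-z\rangle=o(\|z'-z\|)$ uniformly on compact subsets of $E$. Then $f$ has a $C^1$ extension to $\mathbb R^N$ whose gradient equals $a$ on $E$.*

**Lemma 2.1** (see [4, 11])

(i) *If $Y$ is a sum of $k$ independent fair bits, then $\Pr(|Y-k/2|>w)\le2e^{-2w^2/k}$ for $w>0$.*

(ii) *If $Y$ is binomial with mean at least $2m$, then $\Pr(Y<m)\le e^{-m/4}$.*

(iii) *If $\xi$ is a standard Gaussian vector in $\mathbb R^n$ and $\phi$ is $A$-Lipschitz, then $\Pr(\phi(\xi)>\mathbb E\phi(\xi)+t)\le e^{-t^2/(2A^2)}$ for $t>0$. Moreover, $\sqrt{n-1}\le\mathbb E\|\xi\|\le\sqrt n$.*

(iv) *For $0<\eta<1$, the unit sphere of $\mathbb R^n$ has an $\eta$-net with at most $(3/\eta)^n$ points. A sublinear function that is at most $A\ge0$ on the net is at most $A/(1-\eta)$ on the sphere.*

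### 2.2 The Interval Optimization Problem and Its Reformulations

We consider

$$\text{minimize }F(x)\quad\text{subject to}\quad g_i(x)\le0\ (i\in I),\quad h_j(x)=0\ (j\in J),\quad x\in S.\tag{IOP}$$

Here $F$ is smooth on $\mathbb R^n$, the finitely many functions $g_i,h_j$ are $C^1$, and $S$ is closed and convex with nonempty interior. The feasible set is denoted by $\mathcal F$.

A feasible point is a *weak LU-solution* if no feasible point has both extremum values smaller. It is an *LU-solution* if no feasible point has one extremum value smaller and the other no larger. Local solutions are defined in the usual way.

Let $I(x)$ be the active index set and $N_S(x)$ the normal cone, and put

$$\mathcal C(x)=\Big\{\sum_{i\in I(x)}\mu_i\nabla g_i(x)+\sum_{j\in J}\lambda_j\nabla h_j(x)+v:\ \mu_i\ge0,\ \lambda_j\in\mathbb R,\ v\in N_S(x)\Big\}.$$

The constraint qualification (PLICQ) requires that such a sum vanish only when all $\mu_i$ and $\lambda_j$ vanish.

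**Theorem 2.2** (Villanueva and de Oliveira [12, Theorem 3.7]) *If $x$ is a local weak LU-solution of (IOP) at which (PLICQ) holds, then*

$$0\in\nabla_{gH}F(x)+\mathcal C(x).\tag{1}$$

We measure (1) against the classical KKT condition for the pair of objectives $c\pm\rho$, which holds under the same hypotheses (compare [12, Eq. (20)]):

$$0\in\Sigma(x)+\mathcal C(x).\tag{2}$$

**Definition 2.2** A *linear formulation of size $N$* consists of a subspace $E\subset\mathbb R^N$ and a linear map $P:\mathbb R^N\to\mathbb R^n$ with $P(E)=\mathbb R^n$. It is *one-to-one* if $P$ is injective on $E$. An *extension* of $F$ is an interval-valued function $\tilde F$ on $\mathbb R^N$ that is gH-differentiable at every point of $E$ and equals $F\circ P$ on $E$.

Affine formulations reduce to linear ones by a translation. The reformulated problem is

$$\text{minimize }\tilde F(z)\quad\text{subject to}\quad z\in E,\quad g_i(Pz)\le0,\quad h_j(Pz)=0,\quad z\in P^{-1}(S),\tag{EIOP}$$

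where $z\in E$ is written as a system of independent linear equations.

Since $P|_E$ is continuous and open, $z\in E$ is a local weak LU-solution of (EIOP) exactly when $x=Pz$ is one of (IOP). Moreover, $N_{P^{-1}(S)}(z)=P^TN_S(x)$, and $P^Ty\in E^\perp$ only if $y=0$. Hence (PLICQ) is preserved, and the rule (1) for (EIOP) reads

$$0\in G(z)+\mathcal C(x),\qquad G(z):=\{y\in\mathbb R^n:P^Ty\in\nabla_{gH}\tilde F(z)+E^\perp\}.\tag{3}$$

We will see in (4) that $\Sigma(x)\subset G(z)$, so (2) always implies (3).

**Definition 2.3** An extension is *$\epsilon$-sharp* if

$$G(z)\subset\Sigma(Pz)+\epsilon\|\nabla\rho(Pz)\|\mathbb B\qquad\forall z\in E.$$

A formulation is *$\epsilon$-sharp* if every smooth $F$ has a smooth $\epsilon$-sharp extension. The least size of an $\epsilon$-sharp formulation is denoted by $N^*(n,\epsilon)$, and the least size of a one-to-one $\epsilon$-sharp formulation by $N_1^*(n,\epsilon)$.

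The next result expresses sharpness in terms of the multiplier rule.

**Proposition 2.1** *An extension is $\epsilon$-sharp if and only if the following holds for every $b\in\mathbb R^n$ and every choice of constraints. Whenever a feasible $z$ satisfies the multiplier rule for the objective $\tilde F+\langle b,P\,\cdot\rangle$, the point $x=Pz$ satisfies*

$$\operatorname{dist}\big(0,\ b+\Sigma(x)+\mathcal C(x)\big)\le\epsilon\|\nabla\rho(x)\|.$$

*Proof* The linear term translates $G(z)$ by $b$, so the direct implication follows from (3). For the converse, take $y\in G(z)$, $b=-y$, $I=J=\emptyset$ and $S=\mathbb R^n$. □

The original formulation, $E=\mathbb R^n$ and $P=\mathrm{Id}$, is $1$-sharp. It is no better when $n\ge2$, because $(1,-1,0,\dots,0)\preceq(1,1,0,\dots,0)$ and these vectors are orthogonal and of equal length.

## 3 The Size of Sharp Reformulations

Throughout this section, $n\ge2$, $0<\epsilon\le1/2$ and $L=\log_2(1/\epsilon)$. All lower bounds use the single objective

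$$F_0(x)=\big[\tfrac12\|x\|^2,\ \tfrac32\|x\|^2\big],$$

for which $\nabla c(x)=2x$ and $\nabla\rho(x)=x$.

### A Geometric Characterization

Given a formulation, define

$$W=P^T\mathbb R^n+E^\perp,\qquad T:W\to\mathbb R^n,\quad T(P^Ty+e)=y\quad(e\in E^\perp).$$

The map $T$ is well defined and onto. Since $\dim W=n+N-\dim E$, the formulation is one-to-one exactly when $W=\mathbb R^N$.

Every subspace $W\subset\mathbb R^N$ with a linear surjection $T:W\to\mathbb R^n$ arises in this way. Take $E=(\ker T)^\perp$, and let $P^T$ be a linear right inverse of $T$. If $y\perp P(E)$, then $P^Ty\in\ker T$, so $y=0$. Thus $P(E)=\mathbb R^n$.

**Definition 3.1** For $\alpha\in W$, let $Q(\alpha)=\{T\beta:\beta\in W,\ \beta\preceq\alpha\}$. We call $\alpha$ *$\epsilon$-thin* if

$$Q(\alpha)\subset[-1,1]T\alpha+\epsilon\|T\alpha\|\mathbb B.$$

**Proposition 3.1**

(i) *If $F_0$ has an $\epsilon$-sharp extension, then every unit vector of $\mathbb R^n$ has an $\epsilon$-thin preimage under $T$.*

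(ii) *If there is a continuous map $\alpha:\mathbb R^n\to W$ with $\epsilon$-thin values such that $T\alpha(r)=r$ for all $r$, then the formulation is $\epsilon$-sharp.*

*Proof* Let $\tilde F$ extend a smooth $F$. Let $w^C,w^R$ be its vectors from Definition 2.1 at $z\in E$, and put $x=Pz$. Differentiating along $d\in E$ gives

$$\langle w^C,d\rangle=\langle P^T\nabla c(x),d\rangle,\qquad|\langle w^R,d\rangle|=|\langle P^T\nabla\rho(x),d\rangle|.$$

Two linear forms with equal absolute values agree up to sign. After changing the sign of $w^R$ if necessary, we therefore have $w^C,w^R\in W$, $Tw^C=\nabla c(x)$, and

$$Tw^R=\nabla\rho(x),\qquad G(z)=T\big(W\cap\nabla_{gH}\tilde F(z)\big)=\nabla c(x)+Q(w^R).\tag{4}$$

Taking $F=F_0$ and $\|x\|=1$ proves (i).

For (ii), put $a(z)=\alpha(\nabla\rho(Pz))$. For $z,z'\in E$,

$$\langle a(z),z'-z\rangle=\langle\nabla\rho(Pz),Pz'-Pz\rangle.$$

By Theorem 2.1, there is $\tilde\rho\in C^1(\mathbb R^N)$ with $\tilde\rho=\rho\circ P$ and $\nabla\tilde\rho=a$ on $E$. By (4), the smooth extension $\tilde F=(c\circ P;|\tilde\rho|)$ is $\epsilon$-sharp. □

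### The Lower Bound

A thin vector can be moved into a coordinate section of $W$ of small dimension without changing its image much.

**Lemma 3.1** *Let $\alpha\in W$ be $\epsilon$-thin, let $r=T\alpha$ be a unit vector, and let $j$ be an integer with $1\le j<n$. There is a set $Z\subset\{1,\dots,N\}$ such that the space $W_Z=\{\gamma\in W:\gamma_k=0\ \forall k\in Z\}$ satisfies*

$$\dim W_Z\le j,\qquad\operatorname{dist}(r,T(W_Z))\le2N\epsilon/j.$$

*Proof* Let $V=\{\gamma\in W:\langle T\gamma,r\rangle=0\}$. For $\beta\in W$, let $Z(\beta)$ be the set of its zero coordinates, and put $\Delta(\beta)=\dim(V\cap W_{Z(\beta)})$.

The set $\{\gamma\in V:\gamma\preceq\beta\}$ is a symmetric polytope in $V\cap W_{Z(\beta)}$. Let $\gamma$ be one of its vertices. Then $|\gamma_k|=|\beta_k|$ for $\Delta(\beta)$ indices $k$ whose coordinate forms are linearly independent on $V\cap W_{Z(\beta)}$. Replacing $\gamma$ by $-\gamma$ if necessary, we have $\gamma_k=-\beta_k$ for at least half of these indices. The vector $\beta'=\beta+\gamma$ vanishes at those indices and on $Z(\beta)$. Hence

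$$\Delta(\beta')\le\Delta(\beta)/2,\qquad\beta'-\beta\in V,\qquad\beta'-\beta\preceq\beta,\qquad\beta'\preceq2\beta.$$

Start from $\alpha$ and repeat this step $p$ times, where $N/j\le2^p<2N/j$. Since $\Delta(\alpha)\le N-1$, the resulting vector $\beta$ satisfies

$$\Delta(\beta)<j,\qquad\beta-\alpha\in V,\qquad\beta-\alpha\preceq2^p\alpha.$$

Put $Z=Z(\beta)$. Then $\dim W_Z\le\Delta(\beta)+1\le j$. The vector $2^{-p}(T\beta-r)$ belongs to $Q(\alpha)$ and is orthogonal to $r$. By thinness, its norm is at most $\epsilon$. □

**Theorem 3.1** *Suppose that every unit vector has an $\epsilon$-thin preimage, as is the case if $F_0$ has an $\epsilon$-sharp extension. Then*

$$N\ge(n-1)(L-2\log_2L-3).$$

*Proof* Put $\Lambda=L-2\log_2L-1$. We may assume that $\Lambda>0$ and $N\le(n-1)L$. Let $j=\lceil(n-1)/L\rceil$ and $\eta=2N\epsilon/j$. Then

$$1\le j<n,\qquad n-j\ge(n-1)(1-1/L),\qquad\eta\le2L^2\epsilon=2^{-\Lambda}.$$

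By Lemma 3.1, every unit vector is within distance $\eta$ of one of at most $2^N$ subspaces $H$ of dimension at most $j$. Enlarge these subspaces to dimension $j$. The ball $\mathbb B$ is then covered by the sets

$$(H\cap\mathbb B)+\eta(H^\perp\cap\mathbb B).$$

Since $(H\cap\mathbb B)+(H^\perp\cap\mathbb B)\subset\sqrt2\,\mathbb B$, each covering set has volume at most $2^{n/2}\eta^{n-j}\operatorname{vol}(\mathbb B)$. Thus $1\le2^{N+n/2}\eta^{n-j}$, and

$$N\ge(n-1)(1-1/L)\Lambda-n/2\ge(n-1)(\Lambda-2).$$

The last step uses $\Lambda\le L$ and $n/2\le n-1$. □

### A Matching Construction

We work with finite-dimensional vector spaces equipped with a list of linear forms, called *meters*. The meters will become the coordinates of $\mathbb R^N$. In such a space, $\beta\preceq\alpha$ means that $|\ell(\beta)|\le|\ell(\alpha)|$ for every meter $\ell$. In particular, a meter that vanishes at $\alpha$ imposes a linear equation on $\beta$.

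The first step imposes any one of $2^k$ ratios using only $k+o(k)$ meters.

**Lemma 3.2** *Let $k\ge2$ be an integer, $w=\lceil k^{2/3}\rceil$, and*

$$D=\{2^{a/2^k}-1:a=0,\dots,2^k-1\}.$$

*There are a space $U$ with $k+4w$ meters, linear forms $s,m$ on $U$, and vectors $p_d\in U$, $d\in D$, such that $s(p_d)=1$, $m(p_d)=d$, and*

$$u\preceq p_d\ \Longrightarrow\ m(u)=d\,s(u).$$

*Proof* Call $b\in\{0,\dots,2^k-1\}$ *balanced* if its binary digit sum differs from $k/2$ by at most $w$. Choose $\xi_1,\dots,\xi_w$ independently and uniformly from $\{0,\dots,2^k-1\}$. By Lemma 2.1(i), the probability that, for some $a$, none of the residues $(a-\xi_i)\bmod2^k$ is balanced is at most

$$2^k\big(2e^{-2w^2/k}\big)^w\le4^ke^{-2k}<1.$$

Fix a choice for which this does not happen. Consider the following list of $k+4w$ integers, with repetitions allowed:

$$1,2,\dots,2^{k-1};\qquad\xi_i,\ \xi_i-2^k\quad(1\le i\le w);\qquad2w\text{ zeros}.$$

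Every $a\in\{0,\dots,2^k-1\}$ is the sum of exactly $\nu=\lfloor k/2\rfloor+w+1$ entries of the list. Indeed, $a=b+\xi_i$ or $a=b+\xi_i-2^k$ with $b$ balanced. We use the binary digits of $b$, one entry of the second group, and between $0$ and $2w$ zeros.

Let $U$ be the space of real polynomials in $X$ of degree at most $\nu$. If the value $\omega$ occurs $e$ times in the list, take as meters the derivatives of orders $0,\dots,e-1$ at the point $-2^{\omega/2^k}$. Let $s(u)$ be the coefficient of $X^\nu$, and put $m(u)=u(0)-s(u)$. For $d=2^{a/2^k}-1$, define

$$p_d(X)=\prod_\omega\big(X+2^{\omega/2^k}\big),$$

where the product runs over $\nu$ entries with sum $a$. Then $s(p_d)=1$ and $m(p_d)=d$.

If $u\preceq p_d$, then $u$ vanishes at every root of $p_d$ with at least the same multiplicity. Since $\deg u\le\nu$, it follows that $u=s(u)p_d$. □

Proposition 3.1(ii) requires continuity, and the ratio is not controlled while we move from one vector $p_d$ to another. We therefore use several copies of $U$ as digits, together with one spare copy that controls the ratio while the digits change.

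**Definition 3.2** An *$\epsilon$-divider* is a space with meters, two linear forms $s,q$, and a continuous path $\gamma(t)$, $t\in[0,1]$, such that $s(\gamma(t))=1$, $q(\gamma(t))=t$, and

$$\beta\preceq\gamma(t)\ \Longrightarrow\ |q(\beta)-t\,s(\beta)|\le\epsilon.$$

**Lemma 3.3** *There is an $\epsilon$-divider with at most $L+C_1L^{3/4}$ meters, where $C_1$ is an absolute constant.*

*Proof* Put $k=\lceil L^{3/4}\rceil+1$, $\delta=2^{1-k}$ and $K=\lceil(L+1)/(k-1)\rceil$. Then $2\delta^K\le\epsilon$. Take $U$ and $D$ from Lemma 3.2.

*The space.* Consider the tuples $(q,u_0,u_1,\dots,u_K)\in\mathbb R\times U^{K+1}$ for which all $s(u_i)$ have a common value $s$. The meters are those of the $K+1$ copies of $U$, the form $s$, and the forms

$$R=q-\sum_{i=1}^K\delta^{i-1}m(u_i),\qquad R_j=q-\sum_{i=1}^{j-1}\delta^{i-1}m(u_i)-\delta^{j-1}m(u_0)\quad(1\le j\le K).$$

Their number is $(K+1)(k+4w)+K+2$. This is $L+O(L^{3/4})$, because $K(k-1)\le L+k$, $K=O(L^{1/4})$ and $w=O(L^{1/2})$.

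*The digits.* We have $0\in D$, and consecutive points of $D\cup\{1\}$ differ by at most $(2\ln2)2^{-k}<\delta$. For $t\in[0,1]$, set $t_1=t$ and

$$d_i=\max\{d\in D:d\le t_i\},\qquad t_{i+1}=(t_i-d_i)/\delta\in[0,1].$$

Then $0\le t-\sum_{i\le K}\delta^{i-1}d_i\le\delta^K$. The vector $(d_1,\dots,d_K)$ is a step function of $t$ with finitely many jumps.

Let $t^*$ be a jump, and let $j$ be the first index for which $d_j$ is discontinuous at $t^*$. Near $t^*$, the digits $d_1,\dots,d_{j-1}$ are constant and $t_j$ is an affine function of $t$. Hence $t_j(t^*)\in D$, that is,

$$t^*=\sum_{i\le j}\delta^{i-1}d_i(t^*).\tag{5}$$

Choose $0<\eta\le\delta^K$ so small that the intervals $J(t^*)=[t^*-\eta,t^*+\eta]\cap[0,1]$ are pairwise disjoint. Then $d_1,\dots,d_{j-1}$ are constant on $J(t^*)$.

*The path.* For $1\le i\le K$, put $u_i(t)=p_{d_i(t)}$ outside these intervals and at their endpoints, and interpolate affinely inside them. Put $u_0(t)=p_{d_j(t^*)}$ on $J(t^*)$, and extend $u_0$ continuously to $[0,1]$ within the hyperplane $s=1$. The path $\gamma(t)=(t,u_0(t),\dots,u_K(t))$ is continuous.

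*The estimate.* Let $\beta\preceq\gamma(t)$. If $t$ lies outside all the intervals, let $\ell=R$ and $\bar t=\sum_{i\le K}\delta^{i-1}d_i(t)$. If $t\in J(t^*)$, let $\ell=R_j$ and $\bar t=t^*$. In both cases, every component $u_i(t)$ occurring in $\ell$ is one of the vectors $p_d$. Lemma 3.2 and (5) give

$$\ell(\beta)=q(\beta)-\bar t\,s(\beta),\qquad|\ell(\gamma(t))|=|t-\bar t|\le\delta^K.$$

Since $|s(\beta)|\le1$, we obtain $|q(\beta)-t\,s(\beta)|\le2\delta^K\le\epsilon$. □

We now combine $n-1$ dividers to obtain the main result.

**Theorem 3.2** (Optimal size) *There is an absolute constant $C_0$ such that, for all $n\ge2$ and $0<\epsilon\le1/2$,*

$$(n-1)(L-2\log_2L-3)\le N^*(n,\epsilon)\le(n-1)(L+C_0L^{3/4}).$$

*Proof* The lower bound follows from Theorem 3.1. We prove the upper bound.

For $0\le l\le\bar l:=\lceil\log_2n\rceil$, the *blocks of level $l$* are the nonempty sets

$$\{a2^l+1,\dots,(a+1)2^l\}\cap\{1,\dots,n\},\qquad a=0,1,\dots.$$

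A block $B$ of level $l\ge1$ either is also a block of level $l-1$, or *splits* into two such blocks $B',B''$. There are exactly $n-1$ splits, and at most $(n-1)2^{1-l}$ of them occur at level $l$. To each split at level $l$, attach an $\epsilon8^{-l}$-divider from Lemma 3.3, with forms $s_B,q_B$ and path $\gamma_B$.

*The formulation.* Consider the tuples $(y^+,y^-,(\beta_B))$, where $y^\pm\in\mathbb R^n$ and $\beta_B$ belongs to the divider of $B$. Write $\hat y(B)=\sum_{i\in B}(y_i^++y_i^-)$, and impose the linear equations

$$s_B(\beta_B)=\hat y(B),\qquad q_B(\beta_B)=\hat y(B').$$

The meters are the $2n$ coordinates of $y^\pm$ and the meters of the dividers. Their number is

$$N\le2n+(n-1)(L+C_1L^{3/4})+3(1+C_1)(n-1)\sum_{l\ge1}l\,2^{1-l}\le(n-1)(L+C_0L^{3/4}).$$

Let $W\subset\mathbb R^N$ be the image of this space under its meters. Define $T=y^+-y^-$, which is a linear function of the meters.

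*The selection.* For $r\in\mathbb R^n$, put $\sigma_B=\sum_{i\in B}|r_i|$. Let $\alpha(r)\in W$ be the image of the tuple

$$y_i^\pm=(\pm r_i)_+,\qquad\beta_B=\sigma_B\,\gamma_B(\sigma_{B'}/\sigma_B),$$

with $\beta_B=0$ if $\sigma_B=0$. The map $\alpha$ is continuous because the paths are continuous and bounded, and $T\alpha(r)=r$. By Proposition 3.1(ii), it remains to prove that $\alpha(r)$ is $\epsilon$-thin.

*Thinness.* Take a tuple whose image is $\preceq\alpha(r)$, and put $y=y^+-y^-$. Since $|y_i^\pm|\le(\pm r_i)_+$, we have

$$y_i=\operatorname{sgn}(r_i)(y_i^++y_i^-),\qquad|y_i^++y_i^-|\le|r_i|.$$

Hence $\hat y(B)=\theta_B\sigma_B$ with $\theta_B\in[-1,1]$, where we take $\theta_B=0$ if $\sigma_B=0$. Define $y^{(l)}_i=\theta_Br_i$, where $B$ is the block of level $l$ containing $i$. Then $y^{(0)}=y$ and $y^{(\bar l)}\in[-1,1]r$.

Suppose that $B$ splits at level $l$ and $\sigma_B>0$. Applying Definition 3.2 to $\beta_B/\sigma_B$ gives

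$$|\theta_{B'}-\theta_B|\,\sigma_{B'}=\Big|\hat y(B')-\frac{\sigma_{B'}}{\sigma_B}\hat y(B)\Big|\le\epsilon8^{-l}\sigma_B.$$

The same bound holds for $B''$, since $(\theta_{B'}-\theta_B)\sigma_{B'}+(\theta_{B''}-\theta_B)\sigma_{B''}=0$. Thus the restriction of $y^{(l-1)}-y^{(l)}$ to $B$ has $\ell_1$-norm, and hence Euclidean norm, at most

$$2\epsilon8^{-l}\sigma_B\le2\epsilon\,2^{-5l/2}\Big(\sum_{i\in B}r_i^2\Big)^{1/2}.$$

On all other blocks of level $l$, this difference vanishes. The blocks of one level are disjoint, so

$$\|y-y^{(\bar l)}\|\le2\epsilon\|r\|\sum_{l\ge1}2^{-5l/2}\le\epsilon\|r\|.$$

This proves thinness. □

### One-to-One Reformulations

Now $W=\mathbb R^N$, so $T\alpha=\sum_k\alpha_kv_k$ for fixed vectors $v_k$, and $Q(\alpha)=\sum_k[-1,1]\alpha_kv_k$. Comparing support functions, a preimage $\alpha$ of a unit vector $r$ is $\epsilon$-thin if and only if

$$\sum_k|\alpha_k|\,|\langle v_k,u\rangle|\le|\langle r,u\rangle|+\epsilon\|u\|\qquad\forall u\in\mathbb R^n.\tag{6}$$

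**Theorem 3.3** (Optimal size in the one-to-one case) *As $\epsilon\to0$ and $n\epsilon^2\to\infty$,*

$$\ln\frac{N_1^*(n,\epsilon)}n=\frac{1+o(1)}{\pi\epsilon^2}.$$

*In this regime, the lower bound holds for every one-to-one formulation in which $F_0$ has an $\epsilon$-sharp extension. The upper bound holds as $\epsilon\to0$, uniformly in $n$.*

*Proof* Fix $\kappa\in(0,1)$.

*Lower bound.* After discarding zero vectors and rescaling the coefficients, we may assume that $\|v_k\|=1$. By Proposition 3.1(i), every unit vector $r$ has a preimage $\alpha$ satisfying (6). Averaging (6) over a standard Gaussian $u$ gives

$$\|\alpha\|_1\le1+\epsilon\sqrt{\pi n/2}.$$

Every signed sum $\sum_k\pm\alpha_kv_k$ belongs to $Q(\alpha)$ and so has norm at most $2$. Averaging its squared norm over the signs gives $\|\alpha\|\le2$.

Take $r=\xi/\|\xi\|$ with $\xi\neq0$. For every $\tau>0$, these two bounds yield

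$$\|\xi\|=\sum_k\alpha_k\langle v_k,\xi\rangle\le\tau\big(1+\epsilon\sqrt{\pi n/2}\big)+2\Big(\sum_k(|\langle v_k,\xi\rangle|-\tau)_+^2\Big)^{1/2}.\tag{7}$$

For a standard Gaussian $\xi$,

$$\mathbb E(|\langle v_k,\xi\rangle|-\tau)_+^2\le\sqrt{2/\pi}\,e^{-\tau^2/2}\int_0^\infty t^2e^{-\tau t}\,dt\le2\tau^{-3}e^{-\tau^2/2}.$$

Suppose that $N\le ne^{\tau^2/2}$. Taking expectations in (7), and using Jensen's inequality and Lemma 2.1(iii), we get

$$\sqrt{1-1/n}\le\frac\tau{\sqrt n}+\epsilon\tau\sqrt{\pi/2}+3\tau^{-3/2}.$$

For $\tau=(1-\kappa)\sqrt{2/\pi}/\epsilon$, the left side tends to $1$ and the right side to $1-\kappa$. Hence, eventually, $\ln(N/n)>(1-\kappa)^2/(\pi\epsilon^2)$.

*Upper bound.* Let $\epsilon$ be small, and put

$$\tau=(1+\kappa)\sqrt{2/\pi}/\epsilon,\qquad\eta=\tau^{-2},\qquad m=\lceil n\tau^5\rceil,\qquad M=\lceil2m/p\rceil,$$

where $p$ is the probability that a standard normal variable is at least $\tau$. Let $v_1,\dots,v_M$ be independent standard Gaussian vectors, and let $\mathcal N$ be an $\eta$-net as in Lemma 2.1(iv).

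Fix $r\in\mathcal N$ and write $v_k=t_kr+w_k$ with $w_k\perp r$. Except with probability $e^{-m/4}$, at least $m$ indices satisfy $t_k\ge\tau$. Let $A_r$ consist of the first $m$ of them. Conditionally on the $t_k$, the $w_k$ are independent standard Gaussian vectors in $r^\perp$. By Lemma 2.1(iii), for a fixed unit vector $u$, each of the inequalities

$$\sum_{k\in A_r}|\langle w_k,u\rangle|\le m\big(\sqrt{2/\pi}+\eta\big),\qquad\sum_{k\in A_r}\langle w_k,u\rangle\le m\eta$$

fails with probability at most $e^{-m\eta^2/2}\le e^{-n\tau/2}$.

The total failure probability over $r,u\in\mathcal N$ is at most $3(9\tau^4e^{-\tau/2})^n$. This is less than $1$ for large $\tau$, uniformly in $n$. Fix a successful choice. By Lemma 2.1(iv), for all $r\in\mathcal N$ and all unit vectors $u$,

$$\sum_{k\in A_r}|\langle w_k,u\rangle|\le m\big(\sqrt{2/\pi}+4\eta\big),\qquad\Big\|\sum_{k\in A_r}w_k\Big\|\le2m\eta.\tag{8}$$

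Define $T(a,e)=\sum_ka_kv_k+e$ on $\mathbb R^M\times\mathbb R^n$. Put $a_k^r=(\sum_{i\in A_r}t_i)^{-1}\le1/(m\tau)$ for $k\in A_r$, and $a_k^r=0$ otherwise. For a unit vector $x$ with $\|x-r\|<2\eta$, set

$$\alpha^r(x)=(a^r,e),\qquad e=x-\sum_ka_k^rv_k=x-r-\sum_ka_k^rw_k.$$

Then $T\alpha^r(x)=x$, and $\|e\|\le4\eta$ by (8). For every unit vector $u$, (8) also gives

$$\sum_ka_k^r|\langle v_k,u\rangle|+\sum_i|e_i||u_i|\le|\langle r,u\rangle|+\frac{\sqrt{2/\pi}+4\eta}\tau+4\eta\le|\langle x,u\rangle|+\frac\epsilon{1+\kappa}+10\eta.$$

Since $\eta=O(\epsilon^2)$, the vector $\alpha^r(x)$ is $\epsilon$-thin for small $\epsilon$.

Let $\alpha(x)$ be the average of the vectors $\alpha^r(x)$ with weights proportional to $(2\eta-\|x-r\|)_+$. This map is continuous on the unit sphere, and its values are $\epsilon$-thin because (6) is convex in $\alpha$. Extend it to $\mathbb R^n$ by positive homogeneity. Proposition 3.1(ii) and $\ln(1/p)=(1+o(1))\tau^2/2$ give

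$$N_1^*(n,\epsilon)\le M+n\le n\exp\Big(\frac{(1+\kappa)^2+o(1)}{\pi\epsilon^2}\Big).$$

Since $\kappa$ is arbitrary, the proof is complete. □

## 4 Examples and Possible Applications

We first illustrate the effect of a reformulation. Let $n=2$ and $F(x)=F_0(x)-x_1-3x_2$, without constraints. At $x=(1,1)$, the extremum functions have gradients $(0,-2)$ and $(2,0)$. Hence

$$0\in\nabla_{gH}F(x)=([0,2],[-2,0]),$$

although both extremum functions decrease along $(-1,1)$. In the variables $z_1=x_1+x_2$ and $z_2=x_1-x_2$, the second component of the gH-gradient is $[1,1]$, and the rule rejects this point.

For strongly convex problems, a sharp reformulation makes the rule approximately sufficient.

**Proposition 4.1** *Let $\mathcal F$ be convex, and let $\underline f,\overline f$ be $C^1$ and strongly convex with modulus $\kappa>0$. If a feasible $z$ satisfies (3) for an $\epsilon$-sharp extension, then $x=Pz$ is within distance $\epsilon\|\nabla f^R(x)\|/\kappa$ of an LU-solution.*

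*Proof* There are a convex combination $f$ of $\underline f$ and $\overline f$, and a vector $v\in\mathcal C(x)$, such that $\|\nabla f(x)+v\|\le\epsilon\|\nabla f^R(x)\|$. The minimizer $\bar x$ of $f$ on $\mathcal F$ is unique, and is therefore an LU-solution. Convexity of $\mathcal F$ gives $\langle v,x-\bar x\rangle\ge0$ and $\langle\nabla f(\bar x),x-\bar x\rangle\ge0$. Thus

$$\kappa\|x-\bar x\|^2\le\langle\nabla f(x)-\nabla f(\bar x),x-\bar x\rangle\le\langle\nabla f(x)+v,x-\bar x\rangle,$$

and the Cauchy–Schwarz inequality finishes the proof. □

The lower bound can also be stated in terms of the distance to the solutions.

**Proposition 4.2** *Let $n\ge2$, $0<\epsilon\le1/2$ and $L=\log_2(1/\epsilon)$. Let $\tilde F$ extend $F_0$ in a formulation of size less than $(n-1)(L-2\log_2L-3)$. Then there are $b\in\mathbb R^n$ and $z\in E$, with $\|Pz\|=1$, such that:*

(i) *$z$ satisfies the multiplier rule for minimizing $\tilde F+\langle b,P\,\cdot\rangle$ on $E$;*

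(ii) *$Pz$ is at distance greater than $\epsilon/3$ from every weak LU-solution of $F_0+\langle b,\cdot\rangle$ on $\mathbb R^n$.*

*Proof* By Theorem 3.1, some unit vector $r$ has no $\epsilon$-thin preimage. Choose $z\in E$ with $Pz=r$. By (4), there is $y$ such that $2r+y\in G(z)$ and $\operatorname{dist}(y,[-1,1]r)>\epsilon$. Then (i) holds for $b=-2r-y$. By (2), every weak LU-solution has the form $-b/\lambda$ with $1\le\lambda\le3$, and

$$\|r+b/\lambda\|=\|(\lambda-2)r-y\|/\lambda>\epsilon/3.\qquad\square$$

We close with an elementary divider, modeled on the folding construction of [3]. Take variables $s$, $q=q_0$ and $a_j,b_j,q_j$, subject to

$$2q_{j-1}-s=a_j-b_j,\qquad q_j=a_j+b_j,\qquad1\le j\le K.$$

The $2K+1$ meters are $s$ and the $a_j,b_j$. On the path $\gamma(t)$, let $s=1$ and $q_0=t$, and let $a_j,b_j$ be the positive and negative parts of $2q_{j-1}-1$. Then all $q_j$ lie in $[0,1]$.

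If $\beta\preceq\gamma(t)$, then $\beta$ and $\gamma(t)$ satisfy $q_j=\pm(2q_{j-1}-s)$ with the same signs. The errors $e_j=q_j(\beta)-s(\beta)q_j(\gamma(t))$ therefore satisfy $|e_j|=2|e_{j-1}|$ and $|e_K|\le2$. So this is a $2^{1-K}$-divider. Used in the proof of Theorem 3.2, it gives an explicit $\epsilon$-sharp formulation of size $2(n-1)\log_2(1/\epsilon)+O(n)$, asymptotically twice the optimum.

## 5 Conclusion

We determined how far linear reformulation can improve the gH-gradient multiplier rule. For $n\ge2$, it cannot make the rule exact for all smooth objectives. It achieves relative error $\epsilon$ with $(1+o(1))(n-1)\log_2(1/\epsilon)$ variables, and the leading constant is optimal. One-to-one reformulations require $n\exp((1+o(1))/(\pi\epsilon^2))$ variables as $\epsilon\to0$ and $n\epsilon^2\to\infty$.

These results count variables only. We have not shown that the extensions preserve convexity or that the optimal linear systems are well conditioned. It remains open whether the same sizes can be attained under either requirement.
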